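# Why the diameter? The cost of bias terms in differentially private linear optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Suresh and Menon showed that privately centering the features makes the error of private linear classification scale with their diameter instead of their norm. Their guarantee needs about $\sqrt d/\varepsilon$ samples, and their model has one bias. We ask what replaces the diameter when a model has many biases, such as one per hospital, or one per worker and one per firm. We show that the norm and the diameter are two cases of one quantity, defined by the circuits of the bias design, and that this quantity governs the cost of privately learning the weights. For every finite design containing a constant and replicated over blocks, we determine the minimax error up to a factor $\sqrt{\log(1/\delta)}$: the biases divide the sample size by the design's $\ell_1$ circuit imbalance. One bias per group is free, however many groups there are. Two crossed families of biases erase the whole advantage of approximate over pure privacy, even when all parameters are bounded. For a single bias, we also remove the $\sqrt d$ sample requirement.

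## 1 Introduction

The error of differentially private stochastic gradient descent (DPSGD) on linear models scales with the largest feature norm $R$ and with the rank of the features, and is independent of the ambient dimension $d$ (Song et al., 2021). A model with a bias can absorb any translation of the features, so $R$ is an unnatural parameter for it. Sun et al. (2024) replace $R$ by the feature diameter. Their algorithm, DPSGD-F, releases a private mean and subtracts it before training.

Many linear models absorb more than one translation. Data pooled from several sites are fitted with a bias for each site, matched studies with a bias for each pair, and employment records with biases for both worker and firm. The weights are the object of interest, and the biases remove offsets that may be very large. There can be as many biases as samples, so they cannot be estimated privately. This leads to the question:

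> *What do the biases cost when the weights must be learned privately, and what takes the place of the diameter?*

One might expect biases that are never released to be free. However, changing one record changes the fitted biases, and with them the gradients of other records. The cost depends on how far this change travels. We show the following.

1. We define the *design diameter* of a dataset and prove that it bounds the sensitivity of the gradient after the biases are refitted. This gives algorithms whose error is independent of the offsets and of the number of biases (Section 5).
2. We prove a lower bound in terms of the same quantity for every configuration of points whose design contains a constant (Section 6). It yields minimax rates, and a polynomial gap between one family of biases and two.
3. In the original setting of one released bias, we obtain the diameter rate for all $n$ and $d$, with no dependence on $R$. The algorithm centers the features at their exact, non-private mean.

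Section 2 gives definitions, and Section 3 states the results and compares them with earlier work. Section 4 shows why many biases cannot be released. Sections 5 and 6 contain the main proofs, and the appendices contain the rest.

## 2 Preliminaries

**Classification with biases.** A record is a triple $(x,z,y)\in\mathbb R^d\times\mathbb R^k\times\{\pm1\}$. The *design vector* $z$ specifies which biases apply, and $k$ is arbitrary. Let $\phi:\mathbb R\to\mathbb R_+$ be a convex, non-increasing, $G$-Lipschitz margin loss, and write $\ell_i(t)=\phi(y_it)$. For a dataset $D$ of $n$ records, define

$$L(w,b,D)=\frac1n\sum_i\ell_i(w\cdot x_i+b\cdot z_i),\qquad F(w,D)=\inf_{b\in\mathbb R^k}L(w,b,D).$$

We judge weights $w$ by the *profile loss* $F$. A design is *grouped* if every $z_i$ is a standard basis vector. It *contains a constant* if some $b$ has $b\cdot z_i=1$ for all $i$.

**Circuits.** Let $K=\{c\in\mathbb R^n:\sum_ic_iz_i=0\}$ and $X^\top c=\sum_ic_ix_i$. A *circuit* is a nonzero $c\in K$ with inclusion-minimal support. Every $f\in K$ is a *conformal* sum of circuits: each summand has the sign of $f_i$ in every coordinate $i$ where it is nonzero (Ekbatani et al., 2021, Lemma 2.1).

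**Definition 1.** The *design diameter* and the *residual rank* of $D$ are

$$\operatorname{diam}_Z(D)=\max_{\text{circuits }c}\ \max_{j:\,c_j\ne0}\frac{\|X^\top c\|}{|c_j|},\qquad r(D)=\dim X^\top K .$$

The design diameter is $0$ if there are no circuits. Unmarked norms are Euclidean.

Both quantities are unchanged by any offset $x_i\mapsto x_i+Mz_i$, and neither increases when records are deleted. Listing the circuits gives the following examples.

| Model | $z$ | $\operatorname{diam}_Z(D)$ |
|---|---|---|
| No bias | $0$ | largest feature norm |
| One bias | $1$ | the diameter, $\operatorname{diam}(D)$ |
| One bias per group | $e_g$ | largest diameter within a group |
| Two crossed families | $(e_u,e_v)$ | largest norm of an alternating sum of features around a cycle of the bipartite multigraph with edges $uv$ |

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\varepsilon\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ whenever $D'$ is obtained by replacing one record of $D$. All of $x$, $z$ and $y$ are private. We assume $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/30$, and write $\iota=\log(4/\delta)$.

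If $D,D'$ differ in at most $2/\varepsilon$ records, group privacy gives $\Pr(\mathcal A(D')\in E)\le e^2\Pr(\mathcal A(D)\in E)+1/2$. Hence

$$\Pr(\mathcal A(D)\in E)+\Pr(\mathcal A(D')\notin E)\ge 1/15.\tag{1}$$

**A private test.** We use propose-test-release (Dwork and Lei, 2009) in the following form. Let $q(D)\ge0$ have sensitivity $1$. Adding truncated Laplace noise, supported on $[-A,A]$ for a suitable $A\le2\iota/\varepsilon$, is $(\varepsilon/2,\delta/2)$-DP (Geng et al., 2020). We run a second stage if the noisy value is at most $A$, and output zero otherwise.

The test always passes if $q=0$ and always fails if $q>4\iota/\varepsilon$. Put $q_0=4\iota/\varepsilon+1$. By composition, the whole procedure is $(\varepsilon,\delta)$-DP provided that the second stage is $(\varepsilon/2,\delta/2)$-indistinguishable on neighbors that both have $q\le q_0$.

## 3 Related work and our contribution

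**One bias.** For $n=\Omega(\sqrt{d\log(1/\delta)\log R}\,\log d/\varepsilon)$, Sun et al. (2024, Theorem 1) bound the error of DPSGD-F by

$$O\!\left(G\|\theta^*\|\Big(\operatorname{diam}(D)+\frac R{n^2}\Big)\frac{\sqrt{\mathrm{rank}\cdot\log(1/\delta)}+\log n}{n\varepsilon}+\frac{\phi(0)\log n}{n\varepsilon}\right).$$

They assume that the minimizer $\theta^*=(w^*,b^*)$ is *nontrivial*, meaning that it gives some record a nonnegative score and some record a nonpositive score. The condition on $n$ comes from releasing a center accurate to $O(\operatorname{diam}(D))$, which requires $\tilde\Omega(\sqrt d)$ samples (Peter et al., 2024). We show that classification does not require it.

Our algorithms take $B,\Delta>0$ and $r\ge1$ as tuning parameters, and are private whether or not the data satisfy the corresponding bounds. In contrast, DPSGD-F is given $R$ and estimates the scale of the centered features itself.

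**Theorem 1.** *For one bias, there is an $(\varepsilon,\delta)$-DP gradient method with the following guarantee for all $n$ and $d$. If $\operatorname{diam}(D)\le\Delta$, $r(D)\le r$, and $(w^*,b^*)$ is nontrivial with $\|w^*\|\le B$, then*

$$\mathbb E\,L(w_{\rm prv},b_{\rm prv},D)-L(w^*,b^*,D)=O\!\left(GB\Delta\,\frac{\sqrt{r\iota}+\iota}{n\varepsilon}\right).$$

The idea of using a stable statistic without releasing it is due to Brown et al. (2021). Brown et al. (2024) apply it to least squares with $n\gtrsim d$. Hu et al. (2024) bound the privacy loss of non-private scaling followed by gradient descent, for smooth losses and bounded features.

**Many biases.** Unreleased parameters appear in private personalization (Jain et al., 2021; Bietti et al., 2022). There each parameter belongs to one privacy unit, so units do not interact through it. Private bilevel optimization (Kornowski, 2024) allows interaction but assumes a strongly convex inner problem. Asi et al. (2025) release one coordinate of a locally well-behaved M-estimator. In our setting records share biases, the loss need not be smooth or strongly convex, and $k$ may exceed $n$. We know of no earlier rates for it.

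**Theorem 2.** *There is an $(\varepsilon,\delta)$-DP algorithm such that, if $\operatorname{diam}_Z(D)\le\Delta$, $r(D)\le r$ and $\|w^*\|\le B$, then*

$$\mathbb E\,F(w_{\rm prv},D)-F(w^*,D)=O\!\left(\kappa\,GB\Delta\,\frac{\sqrt{r\iota}}{n\varepsilon}\right),$$

*where $\kappa$ depends on the domain of datasets over which privacy is required:*

- *(a) $\kappa=2$ if every dataset in the domain has design diameter at most $\Delta$;*
- *(b) $\kappa=6$ for grouped designs with unrestricted features;*
- *(c) $\kappa=O(\iota/\varepsilon)$ for unrestricted designs and features.*

In (a) and (b), the main computation is $n^2$ non-private refits of the biases. Case (c) uses exhaustive search. The next theorem shows that the design diameter cannot be avoided, whichever configuration of points produces it.

**Theorem 3.** *Let $P$ be a list of pairs $(x,z)$ whose design contains a constant. Suppose that $\operatorname{diam}_Z(P)=\Delta>0$ is attained at the circuit $c$ and index $j$, and put $\lambda=\|c\|_1/|c_j|$. Take an integer $1\le J\le\min\{d,n\varepsilon/(12\lambda)\}$, and let $\phi(t)=G(\gamma-t)_+$ with $\gamma=B\Delta/(2\sqrt J)$.*

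*For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ there is a dataset $D$, built from $J$ rotated copies of points of $P$ with separate biases for each copy, such that $\operatorname{diam}_Z(D)=\Delta$, $r(D)=J$, $F(\cdot,D)$ has a minimizer $w^*$ with $\|w^*\|\le B$, and*

$$\mathbb E\,F(\mathcal A(D),D)-F(w^*,D)\ge\frac{GB\Delta\sqrt J}{60\,n\varepsilon}.$$

Together these bounds give the price of a design. Fix a finite set $\mathcal Z\subset\mathbb R^p$ of design vectors that contains a constant in the sense above. Let

$$\Lambda=\max\ \|c\|_1/|c_j|,$$

where the maximum is over circuits $c$ of finite lists from $\mathcal Z$ and indices with $c_j\neq0$. This is an $\ell_1$ form of the circuit imbalance from linear programming (Ekbatani et al., 2021). In the *block model*, each record has $\|x\|\le R$, a vector in $\mathcal Z$, and a block index in $[n]$. Each block has its own $p$ biases.

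**Theorem 4.** *In the block model with $n\ge12\Lambda/\varepsilon$, the minimax value of $\mathbb E\,F(w_{\rm prv},D)-\min_{\|w\|\le B}F(w,D)$, for the worst $G$-Lipschitz margin loss, lies between $\Omega(\mathcal E)$ and $O(\mathcal E\sqrt\iota)$, where*

$$\mathcal E=GBR\,\min\left\{\frac{\Lambda\sqrt d}{n\varepsilon},\ \sqrt{\frac{\Lambda}{n\varepsilon}}\right\}.$$

*The implied constants are absolute.*

This is the usual privacy cost of Lipschitz generalized linear models (Arora et al., 2022), with $n$ replaced by $n/\Lambda$. The parameter count does not predict it. Any number of groups gives $\Lambda=2$. A crossed $a\times a'$ table gives $\Lambda=2\min\{a,a'\}$. A bias and a linear trend, $\mathcal Z=\{(1,t):t=0,\dots,a\}$, give $\Lambda=2a$ with only two parameters per block.

Crossed biases remain expensive when everything is bounded.

**Theorem 5.** *Consider two crossed families with $n$ levels each, features with $\|x\|\le1$, the hinge loss $(1-t)_+$, and $n\varepsilon\ge24$. For every $0\le\delta\le\varepsilon/30$, including $\delta=0$, the minimax value of*

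$$\mathbb E\,F(w_{\rm prv},D)-\min_{\|w\|\le1,\ \|b\|_\infty\le2}L(w,b,D)\qquad\text{is}\qquad\Theta\!\left(\min\Big\{\frac d{n\varepsilon},\ (n\varepsilon)^{-1/3}\Big\}\right).$$

With only one of the two families, Theorem 4 gives $\tilde O(\min\{\sqrt d/(n\varepsilon),(n\varepsilon)^{-1/2}\})$.

## 4 A counter-example for released biases

Take $d=1$, the hinge loss, and $n/2$ groups. Group $g$ contains the point $\mu_g+\tau$ with label $+1$ and the point $\mu_g-\tau$ with label $-1$. The sign $\tau\in\{\pm1\}$ is common to all groups, and the offsets $\mu_g$ are independent and uniform on $\{\pm2\}$. The choice $w=\tau$, $b_g=-\tau\mu_g$ has zero loss.

The labels of the four possible points $-3,-1,1,3$ alternate, so no $(w,b_g)$ classifies both possible pairs correctly. Changing $\mu_g$ changes two records. By (1), a private algorithm that releases $(w,b)$ misclassifies a point of group $g$ with probability at least $1/30$. Its expected loss is therefore at least $1/60$ for every $n$. This includes any method that releases centers and then trains privately.

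On the other hand, $\operatorname{diam}_Z(D)=2$, so Theorem 2(b) finds weights with profile loss $O(\sqrt\iota/(n\varepsilon))$. Each group can then fit its own bias from its own records.

## 5 Noisy gradient descent with refitted biases

For sample weights $\omega\ge0$, define

$$F_\omega(w)=\inf_b\frac1n\sum_i\omega_i\,\ell_i(w\cdot x_i+b\cdot z_i).$$

The normalization $1/n$ stays fixed when we add or remove records.

> **Algorithm 1.**
> 1. Compute weights $\omega\in[0,1]^n$ by Lemma 2. In case (c), first run the private test.
> 2. Set $T=n^2$, $s=2\kappa G\Delta/n$, $\sigma^2=32Ts^2\iota/\varepsilon^2$, $\eta=B/\sqrt{T(G^2\Delta^2+r\sigma^2)}$ and $w_0=0$.
> 3. For $t=0,\dots,T-1$, draw $\nu_t$ uniformly from the ball of radius $B/n$, and draw $\xi_t\sim\mathcal N(0,I_d)$. Put $g_t=\nabla F_\omega(w_t+\nu_t)$ and $w_{t+1}=w_t-\eta(g_t+\sigma\xi_t)$.
> 4. Return $w_{\rm prv}=\frac1T\sum_{t<T}w_t$.

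The perturbation $\nu_t$ ensures that the gradient of the convex function $F_\omega$ exists almost surely.

**Sensitivity of the refitted gradient.** The profile loss is not a sum over records, so the usual sensitivity bound does not apply. We instead use a circuit exchange of the kind familiar from proximity theorems for flows and integer programs (Granot and Veinott, 1985; Cook et al., 1986).

**Lemma 1.** *Consider a list of records with design diameter at most $\Delta$. For all $\omega,\omega'\ge0$, the subgradients of $F_\omega$ lie in $X^\top K$, and $F_\omega-F_{\omega'}$ is $(G\Delta\|\omega-\omega'\|_1/n)$-Lipschitz.*

*Proof.* Let $\psi_i$ be the convex conjugate of $\omega_i\ell_i$. It is infinite outside $[-\omega_iG,\omega_iG]$. The losses are finite and nonnegative, so Fenchel duality (Rockafellar, 1970, Theorem 31.1) gives

$$nF_\omega(w)=\max_{f\in K}\Big\{w\cdot X^\top f-\sum_i\psi_i(f_i)\Big\},\tag{2}$$

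and the maximum is attained. Thus $F_\omega$ depends only on the projection of $w$ onto $X^\top K$, which proves the first claim. Also, $X^\top f/n$ is a subgradient at $w$ for every maximizer $f$.

For the second claim, it suffices to treat $\omega'=\omega+te_j$ with $t>0$. Duplicating record $j$ does not change the design diameter: a circuit containing both copies is a multiple of their difference, and so has $X^\top c=0$. By placing the extra weight on a duplicate, we may assume that $\omega_j=0$ and $\omega'_j=t$.

Fix a point $w$ at which both functions are differentiable, and let $f,f'$ be maximizers in (2) for $\omega,\omega'$. Then $f_j=0$ and $|f'_j|\le tG$. Write $f'-f=\sum_lc^{(l)}$ as a conformal sum of circuits, and let $h$ be the sum of those with $c^{(l)}_j=0$.

By conformality, $h_i$ lies between $0$ and $f'_i-f_i$. For $i\ne j$, the two problems have the same $\psi_i$, and convexity gives

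$$\psi_i(f_i+h_i)+\psi_i(f'_i-h_i)\le\psi_i(f_i)+\psi_i(f'_i).$$

Since $h_j=0$ and the linear terms cancel, replacing $(f,f')$ by $(f+h,f'-h)$ does not decrease the sum of the two objectives. Both new vectors lie in $K$, so $f+h$ is also a maximizer for $\omega$. Therefore

$$n\|\nabla F_{\omega'}(w)-\nabla F_\omega(w)\|=\|X^\top(f'-f-h)\|\le\sum_{l:\,c^{(l)}_j\ne0}\|X^\top c^{(l)}\|\le\Delta\sum_l|c^{(l)}_j|=\Delta|f'_j|\le tG\Delta .$$

The difference $F_{\omega'}-F_\omega$ is locally Lipschitz, and this bound holds for almost every $w$. The claim follows. ∎

**Stable sample weights.** Privacy must also hold for datasets with large design diameter. We therefore reweight the data so that Lemma 1 applies.

**Lemma 2.** *In each case of Theorem 2, there are weights $\omega(D)\in[0,1]^n$ such that:*

1. *the records of positive weight have design diameter at most $2\Delta$;*
2. *all weights equal $1$ if $\operatorname{diam}_Z(D)\le\Delta$;*
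3. *$\sum_{i\ne j}|\omega_i(D)-\omega_i(D')|\le\kappa-2$ if $D,D'$ differ only in record $j$.*

*In case (c), property 3 is asserted when $q(D),q(D')\le q_0$, for a statistic $q$ of sensitivity $1$ that vanishes if $\operatorname{diam}_Z(D)\le\Delta$.*

*Proof.* In case (a), take all weights equal to $1$.

In case (b), we use a deterministic form of the FriendlyCore filter (Tsfadia et al., 2022). Suppose that the group of record $i$ has $N$ members, of which $N_i$, including $i$, are within distance $\Delta$ of $x_i$. Put

$$\omega_i=(2N_i/N-1)_+.$$

Two records of positive weight in one group are both within $\Delta$ of a common record, which gives property 1. Property 2 is immediate. Deleting one member of a group of size $N$ changes each remaining fraction $N_i/N$ by at most $1/N$, so it changes the remaining weights by at most $2$ in total. A replacement is a deletion followed by an insertion, which gives property 3 with $\kappa=6$.

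In case (c), let $S$ be a largest set of indices whose records have design diameter at most $\Delta$. Put $\omega=\mathbf 1_S$ and $q=n-|S|$. The set $S\setminus\{j\}$ is feasible for $D'$, so $q$ has sensitivity $1$. If both values of $q$ are at most $q_0$, the two sets differ in at most $2q_0$ indices. Take $\kappa=2q_0+2$. ∎

**Optimization.** The following is the standard rank-dependent analysis of noisy gradient descent (Song et al., 2021).

**Lemma 3.** *Let $w_0=0$ and $w_{t+1}=w_t-\eta(g_t+\sigma\xi_t)$, where $\xi_t\sim\mathcal N(0,I)$ is independent of the past and of $g_t$. Suppose that the $g_t$ have norm at most $H$ and lie in a fixed subspace of dimension at most $r$. If $\eta=B/\sqrt{T(H^2+r\sigma^2)}$, then for all $\|u\|\le B$,*

$$\frac1T\sum_{t<T}\mathbb E\,g_t\cdot(w_t-u)\le B\sqrt{\frac{H^2+r\sigma^2}{T}}.$$

*If the subspace is the whole space, the iterates may also be projected onto the ball of radius $B$.*

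*Proof.* Let $\Pi$ project onto the subspace. Then

$$\mathbb E\|\Pi(w_{t+1}-u)\|^2\le\mathbb E\|\Pi(w_t-u)\|^2-2\eta\,\mathbb E\,g_t\cdot(w_t-u)+\eta^2(H^2+r\sigma^2).$$

Sum over $t$. When $\Pi=I$, projection onto the ball can only decrease the left side. ∎

**Proof of Theorem 2.** Let $D,D'$ differ in record $j$, and let $\omega,\omega'$ be their weights. In case (c), we may assume that both have $q\le q_0$. Define $\omega^0_i=\min\{\omega_i,\omega'_i\}$ for $i\ne j$, and $\omega^0_j=0$. The function $F_{\omega^0}$ is the same for both datasets, and

$$\|\omega-\omega^0\|_1+\|\omega'-\omega^0\|_1\le\kappa.$$

Apply Lemma 1 once to the support of $\omega$ and once to the support of $\omega'$. The objectives for $D$ and $D'$ then differ by an $s$-Lipschitz function. Given $w_t$, their gradients at $w_t+\nu_t$ thus differ by at most $s$ almost surely.

A sequence of $T$ adaptive Gaussian mechanisms of sensitivity $s$ is $(\rho+2\sqrt{\rho\log(2/\delta)},\delta/2)$-DP, where $\rho=Ts^2/(2\sigma^2)$ (Bun and Steinke, 2016). Here $\rho=\varepsilon^2/(64\iota)$, so the first parameter is at most $\varepsilon/2$. This proves privacy.

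Now suppose that $\operatorname{diam}_Z(D)\le\Delta$. The test passes and $F_\omega=F(\cdot,D)$. Lemma 1 with $\omega'=0$ shows that this function is $G\Delta$-Lipschitz. By convexity at $w_t+\nu_t$,

$$F(w_t,D)-F(w^*,D)\le g_t\cdot(w_t-w^*)+2G\Delta B/n.$$

Lemma 3 and Jensen's inequality bound the error by

$$B\sqrt{\frac{G^2\Delta^2}{n^2}+\frac{32rs^2\iota}{\varepsilon^2}}+\frac{2G\Delta B}{n}=O\!\left(\kappa GB\Delta\frac{\sqrt{r\iota}}{n\varepsilon}\right).\qquad∎$$

**Releasing a single bias.** For Theorem 1, we run noisy gradient descent on $(x_i-\mu,\Delta)$, where $\mu$ is the exact weighted mean, and report the iterates in the original coordinates. Each bias update then reveals only one noisy linear function of $\mu$, so no factor $\sqrt d$ arises. Appendix A gives the proof.

## 6 Lower bound

The construction holds all but one of the scores in a circuit fixed. The remaining point then behaves as if its feature vector were $X^\top c$.

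**Proof of Theorem 3.** Keep only the points in the support of $c$, and index them by $0,\dots,N$ with $j=0$. Scale $c$ so that $c_0=1$. Since $j$ attains the maximum in Definition 1, we have $|c_i|\ge1$ for all $i$. Since the design contains a constant, $\sum_ic_i=0$. Put $m=\lceil1/\varepsilon\rceil\le2/\varepsilon$.

*The datasets.* For $g=1,\dots,J$, choose an orthogonal matrix $Q_g$ with $Q_gX^\top c=\Delta e_g$. Block $g$ has its own biases and uses the points $(Q_gx_i,z_i)$. Given $\tau\in\{\pm1\}^J$, it contains

- $m$ copies of point $0$, with label $\tau_g$;
- for each $i\ge1$, $m\lceil|c_i|\rceil$ triples of copies of point $i$, with labels $+1,+1,-1$.

Each block has at most $m(1+6(\lambda-1))\le12\lambda/\varepsilon$ records, so the $J$ blocks have at most $n$. Fill the remaining places with copies of $(0,z_0,+1)$ in one further block, whose loss can always be made zero. Call the result $D_\tau$.

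Each circuit of $D_\tau$ is, up to scale, either a difference of two copies of one point or a copy of $c$ within a block. Hence $\operatorname{diam}_Z(D_\tau)=\Delta$ and $r(D_\tau)=J$.

*The profile loss.* Write the score of point $i$ in block $g$ as $\gamma+t_i$. Up to scale, $c$ is the only linear relation among $z_0,\dots,z_N$. Using $\sum_ic_i=0$, the vectors $t$ attainable by a choice of biases are therefore exactly those with

$$\sum_ic_it_i=\Delta w_g.\tag{3}$$

A triple at point $i$ has loss

$$G\big(2(-t_i)_++(2\gamma+t_i)_+\big)\ge G(2\gamma+|t_i|),$$

with equality at $t_i=0$. A copy of point $0$ has loss $Gh_{\tau_g}(t_0)$, where $h_+(t)=(-t)_+$ and $h_-(t)=(2\gamma+t)_+$. These two functions are $1$-Lipschitz, so (3) gives

$$h_{\tau_g}(t_0)+\sum_{i\ge1}\lceil|c_i|\rceil\,|t_i|\ge h_{\tau_g}(\Delta w_g).$$

It is thus optimal to take $t_i=0$ for all $i\ge1$, and

$$F(w,D_\tau)=\text{const}+\frac{Gm}n\sum_{g=1}^Jh_{\tau_g}(\Delta w_g).$$

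Let $w^*_g=-B/\sqrt J$ when $\tau_g=-1$, and let all other coordinates of $w^*$ be zero. Every term of the sum vanishes at $w^*$, so $w^*$ is a minimizer, and $\|w^*\|\le B$.

*The privacy constraint.* On the event $\Delta w_g\le-\gamma$ we have $h_+(\Delta w_g)\ge\gamma$. Off this event we have $h_-(\Delta w_g)\ge\gamma$. Flipping $\tau_g$ changes $m$ records. For uniform $\tau$ and $w=\mathcal A(D_\tau)$, inequality (1) gives $\mathbb E\,h_{\tau_g}(\Delta w_g)\ge\gamma/30$. The average error is at least

$$\frac{GmJ\gamma}{30n}\ge\frac{GB\Delta\sqrt J}{60\,n\varepsilon},$$

and some $\tau$ attains this. ∎

The datasets $D_\tau$ differ only in their labels. The lower bounds in Theorems 3–5 therefore hold even when all features and design vectors are public, and no feature preprocessing can avoid them.

## 7 Discussion

The diameter appears in private linear classification because the circuits of a model with one bias are pairs of points. Other designs have other circuits, and these determine the cost of learning the weights.

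Two gaps remain. Theorem 2(c) is inefficient and loses a factor $\iota/\varepsilon$, so it is tight up to logarithms only for constant $\varepsilon$. Theorems 4 and 5 do not use it. Also, our lower bounds use many blocks, and we have not determined the rate for a single small or well-connected crossed table.

## A Proof of Theorem 1

Let $c_0$ be a sufficiently small absolute constant, and then let $C_0$ be sufficiently large. Under the hypotheses of the theorem, nontriviality implies $|w^*\cdot x_i+b^*|\le B\Delta$ for all $i$. If $n<C_0\iota/\varepsilon$, we output $(0,0)$. Its error is at most $GB\Delta$, which is within the claimed bound. Assume from now on that $n\ge C_0\iota/\varepsilon$.

**Algorithm.** Compute the weights of Lemma 2(b) with a single group, and let $W=\sum_i\omega_i$. This sum has sensitivity at most $5$. Run the private test on $q=(n-W)/5$. If it passes, put

$$\mu=\frac1W\sum_i\omega_ix_i,\qquad\sigma=G\Delta,\qquad T=\lfloor c_0n^2\varepsilon^2/\iota\rfloor\ge1.$$

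Start at $(w,b)=(0,0)$. In each of $T$ steps, let $\alpha_i$ be the right derivative of $\ell_i$ at $w\cdot x_i+b$, and compute

$$\bar\alpha=\frac1n\sum_i\omega_i\alpha_i,\qquad g=\frac1n\sum_i\omega_i\alpha_i(x_i-\mu),$$

$$u=g+\sigma\xi,\qquad v=\Delta^2\bar\alpha-u\cdot\mu+\Delta\sigma\zeta,$$

with fresh $\xi\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$. Update $(w,b)\leftarrow(w,b)-\eta(u,v)$, where $\eta$ is the step size of Lemma 3 for norm $\sqrt2B$, gradient bound $\sqrt2G\Delta$ and rank $r+1$. Return the average of the first $T$ iterates.

**Utility.** If $\operatorname{diam}(D)\le\Delta$, all weights equal $1$ and the test passes. Put $\beta=(b+w\cdot\mu)/\Delta$. The score of $x_i$ is then $(w,\beta)\cdot(x_i-\mu,\Delta)$, and the update becomes

$$(w,\beta)\leftarrow(w,\beta)-\eta\big((g,\Delta\bar\alpha)+\sigma(\xi,\zeta)\big).$$

This is noisy subgradient descent on features of norm at most $\sqrt2\Delta$ and rank at most $r+1$. The number $\Delta\beta^*$ is the average score of $(w^*,b^*)$, so $|\beta^*|\le B$. By Lemma 3 and convexity, the error is $O(GB\Delta\sqrt{r/T})=O(GB\Delta\sqrt{r\iota}/(n\varepsilon))$.

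**Privacy.** Fix neighbors $D,D'$ that differ in record $j$ and both have $q\le q_0$. Then $W,W'\ge n/2$. Since $\sum_{i\ne j}\min\{\omega_i,\omega'_i\}\ge W-5>0$, some common point $x^\circ$ has positive weight in both datasets. Every point of positive weight in either dataset lies within $2\Delta$ of $x^\circ$, and so do $\mu$ and $\mu'$.

The total change of weight, counting both versions of record $j$, is at most $6$. Hence $\sum_i\omega_i(x_i-x^\circ)$ changes by at most $12\Delta$, and

$$\|\mu-\mu'\|\le\frac{12\Delta+2\Delta|W-W'|}{W}\le\frac{44\Delta}n.$$

At a common iterate $(w,b)$, the $\alpha_i$ agree for $i\ne j$. Writing $g=\frac1n\sum_i\omega_i\alpha_i(x_i-x^\circ)-\bar\alpha(\mu-x^\circ)$, we get

$$|\bar\alpha-\bar\alpha'|\le\frac{6G}n,\qquad\|g-g'\|\le\frac{(12+12+44)G\Delta}n.$$

Also $\|g\|\le2G\Delta$, because the support of $\omega$ has diameter at most $2\Delta$.

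The output is a fixed function of the transcript $u_0,v_0,u_1,v_1,\dots$. Generate this transcript under $D$. Given the preceding entries, each entry is Gaussian, with the same variance under $D$ and $D'$. Measured in standard deviations, the two conditional means of $u_t$ differ by at most $68/n$. Those of $v_t$ differ by at most

$$\frac{\Delta^2|\bar\alpha-\bar\alpha'|+|u_t\cdot(\mu-\mu')|}{\Delta\sigma}\le\frac{94+44\,|\xi_t\cdot e|}{n},$$

where $e$ is a fixed unit vector parallel to $\mu-\mu'$.

The log-likelihood ratio equals $M+V/2$. Here $V$ is the sum of the squared mean differences, and $M$ is the sum of their inner products with the corresponding fresh noises. Each mean difference is determined before its noise is drawn, so $\mathbb E\exp(\theta M-\theta^2V/2)=1$ for every $\theta$.

The $\xi_t\cdot e$ are independent standard normals. By the chi-squared tail bound, $\sum_t(\xi_t\cdot e)^2\le2T+3\iota$ except with probability $e^{-\iota}=\delta/4$. On this event, our choice of constants gives

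$$V=O\big((T+\iota)/n^2\big)\le V_0:=\varepsilon^2/(32\iota).$$

Markov's inequality with $\theta=\varepsilon/(4V_0)$ gives

$$\Pr(M\ge\varepsilon/4,\ V\le V_0)\le e^{-\varepsilon^2/(32V_0)}=\delta/4.$$

The log-likelihood ratio thus exceeds $\varepsilon/2$ with probability at most $\delta/2$. The same holds with $D,D'$ exchanged, which is what the private test requires. ∎

## B Proofs of Theorems 4 and 5

### B.1 Dimension reduction

We use random projection as in Nguyen et al. (2020) and Arora et al. (2022). Let $\Phi\in\mathbb R^{d'\times d}$ have independent $\mathcal N(0,1/d')$ entries. Form $\tilde D$ by replacing each $x_i$ with $\tilde x_i$, the projection of $\Phi x_i$ onto the ball of radius $R$. Run a private algorithm on $\tilde D$ that returns $v$ with $\|v\|\le B$, and output $\Phi^\top v$. This preserves privacy.

Fix $\|w^*\|\le B$, and let $v^*$ be the projection of $\Phi w^*$ onto the ball of radius $B$. Since the losses are Lipschitz,

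$$F(\Phi^\top v,D)\le F(v,\tilde D)+\frac{GB}n\sum_i\|\Phi x_i-\tilde x_i\|,$$

$$F(v^*,\tilde D)\le F(w^*,D)+\frac Gn\sum_i|v^*\cdot\tilde x_i-w^*\cdot x_i|.$$

For fixed vectors $a,a'$, we have $\mathbb E(\Phi a\cdot\Phi a'-a\cdot a')^2\le2\|a\|^2\|a'\|^2/d'$. Together with $|\sqrt t-1|\le|t-1|$, this gives $\mathbb E\|\Phi x_i-\tilde x_i\|^2\le2R^2/d'$ and $\mathbb E\|\Phi w^*-v^*\|^2\le2B^2/d'$.

By Cauchy–Schwarz, the reduction adds $O(GBR/\sqrt{d'})$ to the expected error. The same argument applies when the infimum over $b$ is restricted to a fixed set.

### B.2 Proof of Theorem 4

**Upper bound.** Every circuit lies in one block, so every dataset has design diameter at most $\Lambda R$. Theorem 2(a) with $r=d$ gives error $O(GBR\Lambda\sqrt{d\iota}/(n\varepsilon))$.

Alternatively, apply Section B.1 with $d'=\lceil n\varepsilon/\Lambda\rceil$, and run Algorithm 1 with $r=d'$ and projected iterates. The error is

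$$O\!\left(GBR\Big(\frac1{\sqrt{d'}}+\frac{\Lambda\sqrt{d'\iota}}{n\varepsilon}\Big)\right)=O\!\left(GBR\sqrt{\frac{\Lambda\iota}{n\varepsilon}}\right).$$

**Lower bound.** Let $P$ consist of the design vectors in the support of a circuit $c$ attaining $\Lambda$, with features $x_i=R\operatorname{sign}(c_i)e_1$. Then $\lambda=\Lambda$ and $\operatorname{diam}_Z(P)=\Lambda R$. Apply Theorem 3 with $J=\min\{d,\lfloor n\varepsilon/(12\Lambda)\rfloor\}$. Its datasets use at most $J+1\le n$ blocks and belong to the block model, and its bound is $\Omega(\mathcal E)$. ∎

### B.3 Proof of Theorem 5

**Lower bound.** Let $a=\lfloor\min\{\sqrt d,(n\varepsilon/24)^{1/3}\}\rfloor\ge1$. Take a cycle on vertices $0,\dots,2a-1$, which belong alternately to the two families. Edge $i$ joins $i-1$ and $i$ modulo $2a$, and has feature $(-1)^ie_1$. The circuit is $c_i=(-1)^i$, so $\lambda=\Delta=2a$.

Apply Theorem 3, whose proof also covers $\delta=0$, with $J=a^2$ and $G=B=1$. Then $\gamma=1$, so $\phi$ is the standard hinge loss. The error is at least

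$$\frac{a^2}{30\,n\varepsilon}=\Omega\!\left(\min\Big\{\frac d{n\varepsilon},(n\varepsilon)^{-1/3}\Big\}\right).$$

It remains to check that bounded biases attain $F(w^*,D_\tau)$. In block $g$, give vertex $i$ the bias

$$\tfrac12-(-1)^i(i-a)\,w^*_g.$$

Every edge $i\ge1$ then has score $1$, which is optimal by Section 6. Since $|w^*_g|\le1/a$, these biases have absolute value at most $3/2$. The padding block has zero loss with both of its biases equal to $1/2$. Each family uses at most $a^3+1\le n$ levels.

**Upper bound.** Let $F^\square(w)=\min_{\|b\|_\infty\le2}L(w,b,D)$. This function is convex and is at least $F(w,D)$. For $\|w\|\le1$ and $\|b\|_\infty\le2$, every loss lies in $[0,6]$, so $F^\square$ has sensitivity at most $6/n$ on the unit ball.

Sampling $w$ from the unit ball with density proportional to $\exp(-n\varepsilon F^\square(w)/12)$ is therefore $(\varepsilon,0)$-DP (McSherry and Talwar, 2007). For a convex function $f$ on a convex body in $\mathbb R^d$, a sample with density proportional to $e^{-f/t}$ has expected suboptimality at most $dt$ (de Klerk and Laurent, 2018). This gives error at most $12d/(n\varepsilon)$.

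Applying Section B.1 to $F^\square$ with $d'=\lceil(n\varepsilon)^{2/3}\rceil$ gives error $O(d'/(n\varepsilon)+1/\sqrt{d'})=O((n\varepsilon)^{-1/3})$. The better of the two algorithms attains the claimed rate. ∎
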